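# Does ReLU Need an Extra Neuron?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks of bounded width can approximate every continuous map $[0,1]^n\to\mathbb R^m$ uniformly. For leaky ReLU, the smallest sufficient width is known to equal a topological quantity $w_{\rm emb}(n,m)$, defined through embeddings of the input cube. For ReLU, the corresponding upper bound has been one neuron larger, and for general activations two neurons larger. The extra neuron looks natural, because a ReLU flattens part of the feature space and cannot separate inputs once it has merged them. We prove that it is never needed. ReLU networks of width $w\ge n+2$ approximate every smooth embedding of the cube into $\mathbb R^w$, and their minimum width is exactly $w_{\rm emb}(n,m)$ for all $n$ and $m$. We then show that every non-affine $C^3$ activation can imitate ReLU at width one. Consequently ReLU, leaky ReLU, sigmoid, tanh, softplus and ELU all have the same minimum width. This width is $\max\{2n+1,m\}$ whenever $m\ge 2n$, and it is $\min\{n+m,\max\{2n+1,m\}\}$ for every $m$ when $n\in\{1,3,7\}$.

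## 1 Introduction

The width of a neural network is the number of features that it keeps from one layer to the next. For a continuous activation $\sigma$, applied coordinatewise, a network of width $w$ is a map

$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad L\ge1, \tag{1}$$

where the $A_i$ are affine and every hidden layer is $\mathbb R^w$. We call $A_L$ the head and the rest the feature extractor. The minimum width $w_\sigma(n,m)$ is the least $w$ for which these networks, with unrestricted depth, are dense in $C([0,1]^n,\mathbb R^m)$ under the uniform norm.

Bounded width was studied by Lu et al. [1] and by Hanin and Sellke [2], who proved $n+1\le w_{\rm ReLU}(n,m)\le n+m$. Johnson [3] extended the lower bound to activations that are limits of injective functions. Kidger and Lyons [4] proved the upper bound $n+m+1$ for a broad class of non-polynomial activations, and $n+m+2$ for non-affine polynomials. For $L^p$ approximation, exact widths are now known for many activations [5–8]. The uniform norm is harder, since no exceptional set of inputs can be discarded. Park et al. [5] proved $w_{\rm ReLU}(1,2)=3$, and Kim, Min and Park [7] proved $w_{\rm ReLU}(n,m)\ge m+1$ for $n<m\le2n$.

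For leaky ReLU, the problem has been approached through invertible maps [9, 10]. The closest work to ours is that of Hwang [10]. It introduces the least dimension $w_{\rm emb}(n,m)$ in which every target can be approximately read off an embedded cube by a projection, and proves

$$w_{\rm leaky}=w_{\rm emb},\qquad w_{\rm emb}\le w_{\rm ReLU}\le w_{\rm emb}+1 .$$

Its upper bound for a general class containing sigmoid and tanh is $w_{\rm emb}+2$. Later work treats the approximation of continuously differentiable functions [11] and relates the width to immersions of projective spaces [12]. Zhou, Zhou and Yang [13] reach width $\min\{n+m,\max\{2n+1,m\}\}$ with ReLU, but their networks have residual connections. To our knowledge, the gap for plain ReLU networks has remained open, even for curves in $\mathbb R^3$, where the bounds are 3 and 4.

There are two possible explanations for the gap. a) It is real. Without a spare coordinate, a ReLU can move a feature only by flattening everything beyond a hyperplane. This may merge inputs that the target needs to distinguish. b) The flattenings can be arranged so that each affects only a piece of the cube that can later be restored. We prove that the second explanation is correct, in all dimensions.

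The paper has three results.

a) ReLU networks of width $w\ge n+2$ approximate every smooth embedding $[0,1]^n\to\mathbb R^w$ (Theorem 1). It follows that $w_{\rm ReLU}=w_{\rm emb}$ for all $n,m$ (Theorem 2).

b) The bound $w_\sigma\le w_{\rm emb}$ holds for every non-affine $C^3$ activation and for the usual piecewise linear ones. Equality holds when such an activation is nondecreasing (Theorem 3).

c) For these nondecreasing activations we obtain the exact width when $m\ge2n$, when $m\le2$, and when $n\in\{1,3,7\}$ (Corollary 2).

## 2 Analyze ReLU networks through their features

Write $M=[0,1]^n$. A map on $M$ is smooth if it extends to a $C^\infty$ map on a neighborhood of $M$.

**Definition 1.** An *embedding* is a smooth injective map $e:M\to\mathbb R^w$ whose differential is everywhere injective. Let $\pi$ be the projection onto the first $m$ coordinates. Then $w_{\rm emb}(n,m)$ is the least $w\ge m$ for which the maps $\pi\circ e$ are dense in $C(M,\mathbb R^m)$.

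Thus the target prescribes the features in the row space of the head, and the features in its null space must separate the remaining pairs of inputs. Appending zero coordinates shows that every $w\ge w_{\rm emb}$ also works. We have

$$w_{\rm emb}(n,m)\le\min\{n+m,\max\{2n+1,m\}\}. \tag{2}$$

The first bound uses the graph of a smooth approximation of the target. The second is Whitney's theorem that embeddings are dense when $w\ge2n+1$ [14]. Ignoring or inserting one output coordinate gives

$$w_{\rm emb}(n,m)\le w_{\rm emb}(n,m+1)\le w_{\rm emb}(n,m)+1. \tag{3}$$

We first recall the known lower bound.

**Proposition 1** [10]**.** If $\sigma$ is continuous and nondecreasing, then $w_\sigma\ge w_{\rm emb}$.

*Proof:* Suppose width $w$ is universal. Then $w\ge m$. Otherwise each network takes values in an affine hyperplane, and hyperplanes cannot come arbitrarily close to $m+1$ affinely independent target values. Also $w\ge n$. Otherwise each network is constant on a line through the center $x_0$ of $M$, and its first output cannot approximate $|x-x_0|$.

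In (1), replace $\sigma$ by a locally uniform approximation that is smooth and has positive derivative. Perturb all the matrices to have full rank. The network changes arbitrarily little on $M$. Its feature extractor becomes an embedding, and its head becomes $\pi$ composed with an invertible affine map. ∎

For the upper bound we use one active neuron at a time.

**Definition 2.** A *clip* is a map $y\mapsto y-\max\{\ell(y),0\}\,v$ on $\mathbb R^w$, where $\ell$ is affine and $d\ell(v)=1$. For continuous $e,e':M\to\mathbb R^w$, write $e\to e'$ if $e'$ is a uniform limit of maps $\Phi\circ e$, with each $\Phi$ a finite composition of clips. Write $e\sim e'$ if $e\to e'$ and $e'\to e$.

In suitable affine coordinates, a clip is $(y',z)\mapsto(y',-\mathrm{ReLU}(-z))$. On a compact set, $y'=\mathrm{ReLU}(y'+C)-C$ for large $C$. So on compact sets a clip is computed by one ReLU layer of width $w$.

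The relation $e\to e'$ is closed under uniform limits of $e'$. It is transitive, because each composition of clips is Lipschitz. Hence $\sim$ is an equivalence relation.

Many small clips can push points onto a convex body along any transversal direction. The next proposition is an oblique version of the discretization used for Moreau's sweeping process [15].

**Proposition 2.** Let $F:\mathbb R^w\to\mathbb R$ be smooth with $\nabla^2F\succeq I$, and let $a>\min F$. Let $X$ be a smooth vector field on a neighborhood of $\{F\ge a\}$ with $dF(X)=1$. Let $R$ fix $\{F\le a\}$ and send every other point backward along $X$ until it reaches $\{F=a\}$. Then $e\to R\circ e$ for every continuous $e$.

*Proof:* Choose $\Lambda>0$ with $e(M)\subset\{F\le a+\Lambda\}$, and put $\delta=\Lambda/N$ for a large integer $N$. Implied constants below do not depend on $N$. For $c\ge a$, let $R_c$ be the corresponding retraction onto $\{F\le c\}$.

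We perform one stage for each $c=a+(N-1)\delta,\dots,a+\delta,a$. In this stage, take a finite $\delta$-net of $\{F=c\}$. For each net point $q$ in turn, apply the clip with $\ell_q(y)=dF_q(y-q)$ and $v=X(q)$. We claim that the stage sends each $y$ with $F(y)\le c+2\delta$ to a point $y'$ with

$$F(y')\le c+O(\delta^2),\qquad y'=R_c(y)+O(\delta^{3/2}). \tag{4}$$

Strong convexity gives

$$F(z)-c\ge\ell_q(z)+\tfrac12|z-q|^2. \tag{5}$$

Points with $F\le c$ are therefore fixed, so suppose $F(y)>c$.

If the clip at $q$ moves the current point $z$, put $s=\ell_q(z)>0$. By (5), $s\le2\delta$ and $|z-q|=O(\sqrt\delta)$. The move thus decreases $F$ by $s(1+O(\sqrt\delta))$. It ends on $\{\ell_q=0\}$, where $F\ge c$. Consequently the amounts $s$ sum to $O(\delta)$, the point stays within $O(\delta)$ of $y$, and every direction used is $X(y)+O(\sqrt\delta)$.

Some net point $q$ is within $O(\delta)$ of $y$. Just after its turn we have $\ell_q\le0$, so Taylor's theorem gives $F\le c+O(\delta^2)$. Later clips do not increase $F$. It follows that the amounts $s$ sum to $F(y)-c+O(\delta^{3/2})$, and

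$$y'=y-(F(y)-c)X(y)+O(\delta^{3/2}).$$

This proves (4).

The first part of (4) lets us apply the claim at the next stage. The map $R$ is Lipschitz on compact sets and $R\circ R_c=R$. Each stage therefore changes the value of $R$ by $O(\delta^{3/2})$. After $N$ stages, the point is within $O(\delta^2)$ of its own image under $R$, and hence within $O(\sqrt\delta)$ of the image of the initial point. ∎

We now choose coordinates in which these retractions are easy to use.

**Definition 3.** Put $H(y)=|y|^2$ and $\Sigma=S^{w-1}$. An *outward field* is a smooth vector field $X$ on $\mathbb R^w\setminus\{0\}$ that satisfies $dH(X)=1$ and equals $y/(2|y|^2)$ outside a compact subset of $\mathbb R^w\setminus\{0\}$. The *height* of $y$ is $H(y)$. Its *base point* $P(y)$ is the point where its $X$-trajectory meets $\Sigma$.

Fix an outward field. The map $(P,H)$ is a diffeomorphism onto $\Sigma\times(0,\infty)$, and we write maps that avoid the origin as $e=(p,h)$ in these coordinates.

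Choose a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. For large $|y|$, $P(y)$ depends only on $y/|y|$, so the first two derivatives of $P$ are bounded on $\{H\ge1/2\}$. Since $\nabla^2H=2I$, there is $\kappa\in(0,1/4)$ such that

$$\nabla^2\big(H-\chi(H)\beta(P)\big)\succeq I\qquad\text{whenever }\|\beta\|_{C^2(\Sigma)}<\kappa .$$

**Definition 4.** A *front* is a smooth function $b=t+\beta>2$ on $\Sigma$, with $t$ constant and $\|\beta\|_{C^2}<\kappa$. The *level* of $y$ relative to $b$ is $H(y)-b(P(y))$.

The graph of a front bounds a convex body. In particular, a sphere remains convex after a sufficiently shallow dip is made in it.

**Corollary 1.** Let $b$ be a front, and let $V$ be a smooth vector field on $\Sigma$ with flow $f_t$. Each of the following operations takes a continuous $e=(p,h)$ to a map $e'$ with $e\to e'$.

a) The *cut* by $b$ replaces $h$ by $\min\{h,b\circ p\}$.

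b) The *drag* by $(b,V)$ with depth $\delta\in(0,1/2]$ fixes points of level at most $-\delta$. It sends a point with base point $q$ and level $u\ge-\delta$ to base point $f_{1+u/\delta}(q)$ and level $-\delta$.

c) Suppose that all points of $e(M)$ have level at most 0. Suppose also that, for some $\gamma>0$, those over $\operatorname{supp}V$ have level either 0 or at most $-\gamma$. The *slide* moves the points of level 0 along the front by $f_1$ and fixes the others. In this case $e\sim e'$.

*Proof:* Put $F=H-t-\chi(H)\beta(P)$. It equals the level on $\{H\ge1\}$, and it is less than $-3/4$ on $\{H\le1\}$. Use the base point and the level $u$ as coordinates on $\{F>-3/4\}$. Proposition 2 gives a) with the field $\partial_u$ and $a=0$. It gives b) with the field $\partial_u-V/\delta$ and $a=-\delta$.

Under the hypotheses of c), the drags converge uniformly on $e(M)$ to the slide as $\delta\to0$. The result satisfies the same hypotheses, and sliding by $-V$ restores $e$. ∎

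A cut loses the heights of the points that it moves. We next recover these heights when the base points still identify the inputs and there is one free direction along the front. As in [2], the region on which the construction is finished grows together with a convex set.

**Definition 5.** A subset of $\Sigma$ is *flat* if it lies in $\{\zeta=0\}$ for some smooth chart $(\xi,\zeta)$ from an open subset of $\Sigma$ onto $\mathbb R^{w-2}\times\mathbb R$.

Flat sets are nowhere dense.

**Proposition 3.** Let $e=(p,h)$ be continuous, let $b$ be a front, and put $A=\{x:h(x)\ge b(p(x))\}$. If $p$ is injective on $A$ and $p(A)$ is flat, then $e\sim(p,\min\{h,b\circ p\})$.

*Proof:* By Corollary 1, it remains to undo the cut. We may assume $A\ne\emptyset$. All levels in this proof are relative to $b$. Put $u=h-b\circ p$, and take a chart with $p(A)\subset\{\zeta=0\}$. Since $\xi\circ p$ is injective on the compact set $A$, Tietze's theorem gives a continuous, compactly supported $a\ge0$ on $\mathbb R^{w-2}$ with

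$$a(\xi(p(x)))=u(x)\qquad(x\in A).$$

Fix $\tau\in(0,1)$ and put $Z=\operatorname{supp}a\times[-2\tau,2\tau]$. Choose smooth $[0,1]$-valued functions $\psi$ on $\mathbb R$ and $\omega$ on $\Sigma$ such that

- $\psi=1$ on $[-\tau,\tau]$ and $\operatorname{supp}\psi\subset[-2\tau,2\tau]$;
- $\omega=1$ on $\operatorname{supp}a\times\{0\}$ and $\omega=0$ on $\operatorname{supp}a\times\{\tau\}$.

Take $0<\delta\le\tau/2$ so small that $b-\delta+3\delta\omega$ is a front. For $j\ge0$, choose a smooth $\chi_j:\mathbb R^{w-2}\to[0,1]$ equal to 1 on $\{a\ge(j+1)\delta\}$ and to 0 on $\{a\le j\delta\}$. Put $V_j=\tau\chi_j(\xi)\psi(\zeta)\partial_\zeta$, extended by zero to $\Sigma$.

Start from the cut map. In round $j=0,1,\dots,\lceil\max a/\delta\rceil$, perform two drags of depth $\delta$:

$$\text{first by }(b+j\delta,\;V_j),\qquad\text{then by }\big(b+(j-1)\delta+3\delta\omega,\;-V_j\big).$$

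The definition of a drag gives four facts.

1. After round $j$, all levels are at most $(j+1)\delta$.
2. Round $j$ fixes points of level at most $(j-2)\delta$. Any point that it moves ends at level at least $(j-2)\delta$.
3. Base points outside $Z$ are fixed. Those in $Z$ stay in $Z$ and keep their $\xi$-coordinate. Where $V_j=0$, round $j$ does not increase the level.
4. Suppose $\chi_j(\xi)=1$. The first drag sends the point over $(\xi,0)$ at level $j\delta$ to the point over $(\xi,\tau)$ at level $(j-1)\delta$. This lies on the second front. The second drag returns it to base point $(\xi,0)$, now at level $(j+1)\delta$.

By fact 3, every base point ends within $O(\tau)$ of where it started. We check the levels in three cases.

Suppose $x\in A$, and put $J=\lfloor u(x)/\delta\rfloor$. By fact 4, the rounds before round $J$ bring it to level $J\delta$. After round $J$, its level is in $[(J-2)\delta,(J+1)\delta]$. In later rounds $\chi_j(\xi)=0$, so by facts 2 and 3 it stays in this interval. Its final level is within $3\delta$ of $u(x)$.

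If $u(x)\le-2\delta$, the point never moves.

Finally suppose $-2\delta<u(x)<0$. Its final level is at least $-2\delta$. If $p(x)\notin Z$, it is never raised. If $p(x)\in Z$, it can be raised only in rounds with $j\delta<a(\xi(p(x)))$, so its final level is at most $a(\xi(p(x)))+\delta$. The supremum of $a(\xi(p(x)))$ over these points tends to zero with $\tau$. Indeed, they lie in the compact set $p^{-1}(\operatorname{supp}a\times[-2,2])$, and any limit point as $\tau\to0$ has $u=0$. Such a point belongs to $A$ and has $a=0$.

The resulting maps therefore converge uniformly to $e$ as $\tau\to0$. ∎

In general, several parts of the cube lie over the same base point. To reach a lower part, we flatten the upper parts one at a time and slide them aside. All these operations are reversible.

**Proposition 4.** Let $w\ge n+2$, and let $p:M\to\Sigma$ be smooth with everywhere injective differential. Let $h,h':M\to(3,\infty)$ be continuous and satisfy

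$$(h(x)-h(x'))\,(h'(x)-h'(x'))>0\qquad\text{whenever }x\ne x'\text{ and }p(x)=p(x').$$

Then $(p,h)\sim(p,h')$.

*Proof:* For $q\in p(M)$, the fiber $p^{-1}(q)$ is finite. List it as $x_1,\dots,x_r$ in decreasing order of $h$, which is also the order of $h'$. By the local normal form of an immersion and $n<\dim\Sigma$, each $x_i$ has a neighborhood on which $p$ is injective and has flat image.

By compactness, a sufficiently small open coordinate ball $B_0$ around $q$ has the following property. Its preimage is a disjoint union of relatively open *sheets* $S_i\ni x_i$, the map $p$ is injective with flat image on each sheet, and

$$\inf_{S_i}g>\sup_{S_{i+1}}g\qquad(1\le i<r) \tag{6}$$

for both $g=h$ and $g=h'$.

Choose concentric balls $B_0\supset B_1\supset\dots\supset B_{2r}$ with strictly decreasing radii. For $1\le i\le r$, choose a smooth $\omega_i:\Sigma\to[0,1]$ that is 1 on $B_{2i-1}$ and supported in $B_{2i-2}$. Keep finitely many of these systems of balls whose innermost balls cover $p(M)$. Choose $\eta\in(0,1)$ with $\eta\|\omega_i\|_{C^2}<\kappa$ for all their cutoffs.

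Let $\mathcal G$ be the set of continuous $g:M\to(3,\infty)$ that satisfy (6) for every system kept. This set is convex and open in the uniform norm. It is preserved by composition with continuous strictly increasing maps of $(3,\infty)$ into itself. It contains $h$ and $h'$. We show that the maps $(p,g)$, $g\in\mathcal G$, are all equivalent.

Call $g,g'\in\mathcal G$ a *shallow pair* if, for some $T$, both are less than $T$ everywhere and both exceed $T-\eta$ on $\{g\ne g'\}$.

*Step 1: a shallow pair that differs on one small piece.* Suppose $\emptyset\ne\{g\ne g'\}\subset S_j\cap p^{-1}(B_{2r})$ for one system of balls.

For $i<j$, choose $c_i$ strictly between the two sides of (6), for both $g$ and $g'$. This is possible because they agree on $S_i$. If $j<r$, choose such a number for $i=j$ as well, using their agreement on $S_{j+1}$, and let $c_j$ be the larger of this number and $T-\eta$. If $j=r$, put $c_j=T-\eta$. All the $c_i$ lie in $[T-\eta,T)$, so

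$$b_i=T-(T-c_i)\omega_i$$

is a front.

Starting from $(p,g)$, we treat $i=1,\dots,j-1$ in order. Before treating $i$, the following holds: all heights are less than $T$, the sheets $S_i,\dots,S_r$ are in their original positions, and no other points lie over $B_{2i-2}$.

Cut by $b_i$. A point on or above this front lies over $B_{2i-2}$ and has height at least $c_i$, so it belongs to $S_i$. By Proposition 3 the cut is an equivalence. Over $B_{2i-1}$, the sheet $S_i$ now lies on the front, and all other points lie below it by a fixed positive margin.

Since $p(S_i)$ is nowhere dense, it misses a small ball $D\subset B_{2i}$, with center $o$. Take a field $V$ supported in $B_{2i-1}$ that equals $\lambda(z-o)$ on $B_{2i}$, where $z$ is the ball coordinate. For large $\lambda$, its flow satisfies $f_{-1}(B_{2i})\subset D$, so $f_1(p(S_i))$ misses $B_{2i}$. Slide by $V$. This is an equivalence by Corollary 1, and it establishes the stated condition for $i+1$.

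Finally cut by $b_j$. Only $S_j$ can meet or exceed this front, so Proposition 3 applies again.

The same operations are valid when we start from $(p,g')$. They give the same final map, because on $\{g\ne g'\}$ both heights exceed $b_j\circ p=c_j$. Thus $(p,g)\sim(p,g')$.

*Step 2: any shallow pair.* Take a finite partition of unity $\rho_1,\dots,\rho_K$ on $M$ subordinate to the sets $S_j\cap p^{-1}(B_{2r})$. Pass from $g$ to $g'$ by adding $\rho_k(g'-g)/N$ for $k=1,\dots,K$, and repeating this cycle $N$ times.

Every intermediate function lies pointwise between $g$ and $g'$. It is also within $\|g'-g\|_\infty/N$ of the segment joining them, which is a compact subset of $\mathcal G$. For large $N$ all these functions are in $\mathcal G$. Consecutive ones are equal or satisfy the hypotheses of Step 1.

*Step 3: any pair.* Suppose $t=\max g\ge3+\eta$. Let $\alpha$ be the continuous function that is the identity up to $t-\eta/2$ and has slope $1/2$ afterward. Then $g$ and $\alpha\circ g$ form a shallow pair with $T=t+\eta/4$, and the maximum has decreased by $\eta/4$.

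After finitely many repetitions, $g$ has been replaced by an equivalent member of $\mathcal G$ with values in $(3,3+\eta)$. Any two such functions form a shallow pair with $T=3+\eta$. ∎

To apply Proposition 4 to an embedding, we need an outward field that is nowhere tangent to it. Tilting a normal field upward and following its flow is an idea from the compression theorem of Rourke and Sanderson [16]. We need only an elementary form of it.

**Proposition 5.** Let $w\ge n+2$ and let $e$ be an embedding. The origin can be chosen so that $H\circ e>3$ and there are outward fields $X_1,\dots,X_w$ that are linearly independent at each point of $e(M)$ and nowhere tangent to $e(M)$.

*Proof:* Extend $e$ to an embedding of a slightly larger open cube. For almost every choice of origin, the squared distance $H\circ e$ has only nondegenerate critical points [17, §6]. Choose such an origin with $H\circ e>3$ on $M$. There are then finitely many critical points in $M$. They are the zeros of the tangential component $e^\top(x)$ of the vector $e(x)$.

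The normal bundle is trivial, since the cube is contractible. Its unit sphere is connected, since $w-n\ge2$. Hence there is a smooth unit normal field $\nu$ equal to $e/|e|$ at each critical point. To construct it in a trivialization, take it constant outside small disjoint balls around these points, and follow a path in the sphere along the radius of each ball.

Put $Y=\nu+\lambda e^\top$. This field is nowhere tangent. By compactness, for large $\lambda$,

$$\langle Y,e\rangle=\langle\nu,e\rangle+\lambda|e^\top|^2>0\qquad\text{on }M.$$

Complete $Y$ to a smooth frame $Y,v_2,\dots,v_w$ of $\mathbb R^w$ over $M$. For small $\epsilon>0$, the fields $Y,Y+\epsilon v_2,\dots,Y+\epsilon v_w$ are independent, nowhere tangent, and have $dH>0$. Extend them to a neighborhood of $e(M)$ and rescale them to have $dH=1$. Patching each with the radial field by a partition of unity preserves $dH=1$. ∎

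We can now move between any two embeddings.

**Theorem 1.** If $w\ge n+2$, any two embeddings $M\to\mathbb R^w$ are equivalent under $\sim$. In particular, every such embedding is a uniform limit of ReLU networks of width $w$.

*Proof:* Fix an embedding $e$, take the fields of Proposition 5, and write $\phi^j_s$ for the flow of $X_j$. For every $x\in M$, the map

$$(s_1,\dots,s_w)\mapsto\phi^w_{s_w}\circ\cdots\circ\phi^1_{s_1}(e(x))$$

has invertible differential at zero. Let $e'$ be an embedding sufficiently close to $e$ in $C^1$. The implicit function theorem and compactness give smooth, $C^1$-small functions $s_j$ on $M$ such that

$$e_0=e,\qquad e_j(x)=\phi^j_{s_j(x)}(e_{j-1}(x)),\qquad e_w=e'.$$

All the maps $x\mapsto\phi^j_{ts_j(x)}(e_{j-1}(x))$, for $0\le t\le1$, are $C^1$-close to $e$. They are therefore embeddings, have heights above 3, and are nowhere tangent to $X_j$.

In the coordinates of $X_j$, these maps have the form $(p,h+ts_j)$. The map $p$ has injective differential, because $\ker dP$ is spanned by $X_j$. Injectivity for every $t$ implies that the order of the heights on each fiber of $p$ does not change. Proposition 4 gives $e_{j-1}\sim e_j$, and hence $e\sim e'$.

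Every equivalence class is thus open in the space of embeddings with the $C^1$ topology. This space is path connected. The maps $x\mapsto e(0)+(e(tx)-e(0))/t$ join $e$ to an injective affine map as $t\to0$, and the injective affine maps form a path connected set because $w>n$. There is therefore only one class.

In particular, every embedding is a uniform limit of maps consisting of an affine embedding followed by clips. These are ReLU networks of width $w$. ∎

The restriction $w\ge n+2$ costs nothing in the minimum width problem.

**Theorem 2.** For all $n,m\ge1$, $\;w_{\rm ReLU}(n,m)=w_{\rm emb}(n,m)$.

*Proof:* Proposition 1 gives the lower bound. Corollary 3 in Appendix 1 shows that $w_{\rm emb}(n,1)=n+1$ and $w_{\rm emb}(n,2)=n+2$. For $m=1$, the upper bound is the result $w_{\rm ReLU}(n,1)\le n+1$ of [2]. For $m\ge2$, (3) gives $w_{\rm emb}(n,m)\ge n+2$. Apply Theorem 1 with $w=w_{\rm emb}(n,m)$ and absorb $\pi$ into the head. ∎

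## 3 Analyze the alternatives to ReLU – smooth and piecewise linear activations

An activation inherits Theorem 2 as an upper bound if it can imitate ReLU without increasing the width. This is familiar for ReLU-like functions such as softplus [7]. We show that it also holds for bounded activations such as tanh, and for polynomials.

**Definition 6.** A continuous $\sigma:\mathbb R\to\mathbb R$ is *admissible* if at least one of the following holds.

a) At some point, its two one-sided derivatives are finite, nonnegative and different.

b) Near some point it is $C^3$, with $\sigma'\ne0$ and negative Schwarzian derivative

$$S\sigma=\frac{\sigma'''}{\sigma'}-\frac32\Big(\frac{\sigma''}{\sigma'}\Big)^2 .$$

Condition a) covers ReLU, leaky ReLU, ReLU6 and hard tanh. Condition b) covers ELU, since the exponential has Schwarzian derivative $-1/2$. By a classical identity for the Schwarzian, it also covers all smooth non-affine activations.

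**Proposition 6.** Every non-affine $\sigma\in C^3(\mathbb R)$ is admissible.

*Proof:* Let $J$ be a maximal open interval on which $\sigma'\ne0$. The positive function $v=|\sigma'|^{-1/2}$ satisfies $v''=-\tfrac12(S\sigma)v$. If $S\sigma\ge0$ throughout $J$, then $v$ is concave. At a finite endpoint of $J$ it would tend to $+\infty$, which concavity forbids. Thus $J=\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $\sigma$ would be affine. ∎

**Proposition 7.** If $\sigma$ is admissible, then on every compact interval ReLU is a uniform limit of $\sigma$-networks of width one.

*Proof:* Call a function on an open interval *attainable* if it is a uniform limit of such networks on every compact subinterval. Attainability is preserved by affine changes of input and output, by locally uniform limits, and by composition where it is defined.

In case a), let $x_0$ be the given point. As $\epsilon\downarrow0$, the functions $(\sigma(x_0+\epsilon x)-\sigma(x_0))/\epsilon$ converge locally uniformly to a piecewise linear function $f$ with two different nonnegative slopes. Replace $f(x)$ by $-f(-x)$ if necessary and rescale. The right slope is then 1 and the left slope is in $[0,1)$. The iterates of this function converge to ReLU.

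In case b), $\sigma''$ cannot vanish on a whole neighborhood of the given point, so we may assume it is nonzero there. Affine changes of input and output preserve the sign of the Schwarzian. They give an attainable function with

$$\varphi(x)=x+x^2+ax^3+o(x^3),\qquad S\varphi(0)=6(a-1)<0 .$$

The map $x\mapsto-N\varphi(-x/N)=x-x^2/N+O(N^{-2})$ is an Euler step for $\dot x=-x^2$. Its $N$-th iterate converges locally uniformly on $(-1,\infty)$ to $x/(1+x)$. Hence $1/x$ is attainable on $(0,\infty)$. It follows that

$$\theta(x)=1+\frac1{\varphi(1/x)}=x+\frac{1-a}{x}+o(1/x)$$

is attainable and increasing on a half-line $(R-1,\infty)$. For large $R$, the function $r(t)=\theta(R+t)-(R+t)$ is positive on $[0,\infty)$ and tends to zero at infinity.

Fix $\Lambda>0$. Put $\delta=\Lambda/(Nr(0))$ and $c_i=-\Lambda+i\Lambda/N$, and define

$$\theta_i(x)=x+\delta\,r\big((x-c_i)/\delta\big).$$

This is an affine conjugate of $\theta$, so it is attainable and increasing on a neighborhood of $[c_i,\infty)$. It sends $c_i$ to $c_{i+1}$ and moves every point of $[c_i,\infty)$ to the right.

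The composition $G_N=\theta_{N-1}\circ\dots\circ\theta_0$ is increasing on $[-\Lambda,\infty)$, and $G_N(-\Lambda)=0$. Since all $c_i\le0$, for $x\ge\gamma>0$ we have

$$0\le G_N(x)-x\le\frac{\Lambda}{r(0)}\sup_{t\ge\gamma/\delta}r(t)\longrightarrow0\qquad(N\to\infty).$$

Monotonicity gives $0\le G_N\le\gamma+o(1)$ on $[-\Lambda,\gamma]$. As $\gamma$ is arbitrary, $G_N$ converges uniformly to ReLU on $[-\Lambda,\infty)$. ∎

Together with Section 2, this determines how the width depends on the activation.

**Theorem 3.** For every admissible $\sigma$ and all $n,m\ge1$,

$$w_\sigma(n,m)\le w_{\rm emb}(n,m)\le\min\{n+m,\max\{2n+1,m\}\}.$$

If $\sigma$ is also nondecreasing, then $w_\sigma(n,m)=w_{\rm emb}(n,m)$.

*Proof:* In a ReLU network, replace every neuron by a copy of the same width-one network from Proposition 7. The copies in each layer run in parallel, so the width is unchanged. The original network has finitely many layers with bounded inputs, so the error can be made arbitrarily small. Thus $w_\sigma\le w_{\rm ReLU}$. The claims follow from Theorem 2, (2) and Proposition 1. ∎

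## 4 Exact widths

Any value of $w_{\rm emb}$ now gives the exact width for all these nondecreasing activations at once.

**Corollary 2.** Let $\sigma$ be admissible and nondecreasing, for example ReLU, leaky ReLU, sigmoid, tanh, softplus or ELU.

a) If $m\ge2n$, then $w_\sigma(n,m)=\max\{2n+1,m\}$.

b) If $m\le2$, then $w_\sigma(n,m)=n+m$.

c) If $n\in\{1,3,7\}$, then $w_\sigma(n,m)=\min\{n+m,\max\{2n+1,m\}\}$ for every $m$.

For $m\ge2n+1$, the equality $w_\sigma(n,m)=m$ holds for every admissible $\sigma$, including GELU, SiLU, sine and all non-affine polynomials.

*Proof:* Theorem 3 gives all the upper bounds. The bound $w_\sigma\ge m$ in the proof of Proposition 1 does not use monotonicity. This settles $m\ge2n+1$.

For $m=2n$ we use crossing cubes, as in [7]. Choose a target that sends two disjoint subcubes affinely onto $[-1,1]^n\times\{0\}$ and $\{0\}\times[-1,1]^n$. Parametrize these subcubes by $s,t\in[-1,1]^n$. For any sufficiently close map, the difference of its values on the two subcubes is uniformly within $1/2$ of $(s,-t)$. By Brouwer's theorem this difference has a zero. No such map is an embedding, so $w_{\rm emb}(n,2n)\ge2n+1$.

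Part b) follows from Corollary 3. For c), the same corollary gives $w_{\rm emb}(n,n+1)=2n+1$. By (3), $w_{\rm emb}(n,m)\ge n+m$ for $m\le n+1$, and $w_{\rm emb}(n,m)\ge\max\{2n+1,m\}$ for $m\ge n+1$. ∎

Table 1 compares part a) with the earlier bounds for ReLU.

| Dimensions | Values allowed by [2, 7, 10] | Exact width |
|---|---|---|
| $n=1,\ m=3$ | $3$ or $4$ | $3$ |
| $n\ge2,\ m=2n$ | $2n+1$ or $2n+2$ | $2n+1$ |
| $m\ge2n+1$ | $m$ or $m+1$ | $m$ |

Table 1: Minimum width of ReLU networks for uniform approximation.

## 5 Discussion

Theorems 2 and 3 hold for all dimensions, but they do not evaluate $w_{\rm emb}(n,m)$ throughout the range $3\le m<2n$. What remains there is a question about projections of embedded cubes, and its answer is the same for every admissible nondecreasing activation. For activations that are not monotone, we prove a matching lower bound only when $m\ge2n+1$.

The constructions use nested limits and give no useful bound on depth or weights. An extra neuron may therefore still make approximation much cheaper, even where it is unnecessary for universality.

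## 6 Conclusions

ReLU needs no extra neuron for uniform universal approximation. In codimension at least two, a flattened piece of the input cube can be restored, and pieces that cover it can be moved aside and returned. ReLU networks can therefore approximate every embedding of the cube in such a feature space, and their minimum width equals that of leaky ReLU in all dimensions. Since every non-affine $C^3$ activation can imitate ReLU at width one, sigmoid, tanh and the other smooth nondecreasing non-affine activations have this same minimum width.

## References

[1] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. NeurIPS, 2017.

[2] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[3] J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.

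[4] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[5] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. ICLR, 2021.

[6] Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.

[7] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR, 2024.

[8] J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. ICML, 2025.

[9] L. Li, Y. Duan, G. Ji and Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. ICML, 2023.

[10] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

[11] G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. NeurIPS, 2025.

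[12] B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

[13] Q. Zhou, X. Zhou and X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

[14] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[15] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations* 26, 1977.

[16] C. Rourke and B. Sanderson. The compression theorem I. *Geometry & Topology* 5, 2001.

[17] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[18] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[19] M. W. Hirsch. Immersions of manifolds. *Transactions of the AMS* 93, 1959.

## Appendix 1

This appendix proves the lower bounds on $w_{\rm emb}$ used above. They are included for completeness and are not claimed as new. The value $w_{\rm emb}(2,2)=4$ is in [10], and the connection between width and immersions of projective spaces is the subject of [12]. We use the Borsuk–Ulam theorem: every continuous odd map $S^d\to\mathbb R^d$ has a zero [18].

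**Proposition 8.** Let $g:[-2,2]^n\to\mathbb R^m$ be continuous, and smooth near $S^{n-1}$. Suppose that for every $v\in S^{n-1}$,

$$g(v)=g(-v),\qquad\operatorname{im}Dg(v)+\operatorname{im}Dg(-v)=\mathbb R^m .$$

Then $w_{\rm emb}(n,m)=n+m$.

*Proof:* The upper bound is (2). Identify $M$ with $[-2,2]^n$, and put $x(v,t)=v+Dg(v)^Tt$ for small $t\in\mathbb R^m$. Then

$$g(x(v,t))-g(x(-v,-t))=\big[Dg(v)Dg(v)^T+Dg(-v)Dg(-v)^T\big]t+O(|t|^2).$$

The matrix in brackets is positive definite, uniformly in $v$. Fix a small $\rho>0$. For $|t|\le\rho$, the two inputs are distinct points of the cube. For $|t|=\rho$, the displayed difference has positive inner product with $t$. This remains true when $g$ is replaced by any sufficiently close continuous $\tilde g$.

Suppose such a $\tilde g$ equals $\pi\circ e$ for an embedding $e$ into $\mathbb R^m\times\mathbb R^{n-1}$. The map

$$\Delta(v,t)=e(x(v,t))-e(x(-v,-t))$$

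is odd and nowhere zero on $S^{n-1}\times\{|t|\le\rho\}$. Extend it to the rest of the boundary of $\{|v|\le1\}\times\{|t|\le\rho\}$ by

$$\Delta(\lambda v,t)=\lambda\Delta(v,t)+(1-\lambda)(t,0),\qquad |v|=1,\ |t|=\rho,\ 0\le\lambda\le1 .$$

The extension is continuous and odd. Its new values have positive inner product with $(t,0)$. We obtain a nowhere-zero odd map $S^{n+m-1}\to\mathbb R^{n+m-1}$, a contradiction. Thus dimension $n+m-1$ does not suffice, and neither does any smaller dimension. ∎

**Corollary 3.** For every $n\ge1$, $w_{\rm emb}(n,1)=n+1$ and $w_{\rm emb}(n,2)=n+2$. For $n\in\{1,3,7\}$, $w_{\rm emb}(n,n+1)=2n+1$.

*Proof:* We apply Proposition 8. For $m=1$, take $g(x)=|x|^2$.

For $m=2$, identify $\mathbb R^2$ with $\mathbb C$. If $n=2k$, take $g(z)=\sum_jz_j^2$ on $\mathbb C^k$. It is even, and its differential is onto at every $z\ne0$. If $n=2k+1$, use $\mathbb C^k\times\mathbb R$ and take

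$$g(z,s)=\sum_jz_j^2+s^2+is\,(|z|^2+s^2-1).$$

This is even on the unit sphere. At a unit vector $v=(z,s)$, let $L$ be the differential of $\sum_jz_j^2+s^2$. Then

$$Dg(\pm v)=\pm L+2is\langle v,\cdot\rangle .$$

The sum of the two images contains $\operatorname{im}L$ and $is\mathbb R$. If $z\ne0$, then $L$ is onto. If $z=0$, these two spaces are $\mathbb R$ and $i\mathbb R$. This proves the statement for $m=2$, which includes the last statement for $n=1$.

For $n=3,7$, the space $\mathbb{RP}^n$ is parallelizable. The tangent bundle of $\mathbb{RP}^{n-1}$ is therefore a subbundle of the trivial bundle of rank $n$. Hirsch's theorem [19] says that a manifold of dimension less than $n$ with this property immerses in $\mathbb R^n$. Lift such an immersion to an even immersion $\iota:S^{n-1}\to\mathbb R^n$. Its unit normal $\nu$ is odd, because $\mathbb{RP}^{n-1}$ is not orientable. For $\lambda$ near 1, define

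$$g(\lambda v)=\big(\iota(v)+(\lambda-1)\nu(v),\ \lambda-1\big)\in\mathbb R^{n+1},$$

and extend $g$ continuously to the cube. It is even on the sphere. The images of $Dg(v)$ and $Dg(-v)$ together contain the tangent space of $\iota$ and the vectors $(\nu(v),1)$ and $(-\nu(v),1)$. These span $\mathbb R^{n+1}$. ∎
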